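\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\Chat}{\widehat{\mathrm{C}}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\K}{\mathcal{K}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rhohat}{\widehat{\rho}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{A Correction and a Short Proof of the PAC-Bayesian Bound\\
for the Conditional Value at Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
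Mhammedi, Guedj and Williamson (2020) stated a PAC-Bayesian bound for the
Conditional Value at Risk (CVaR) whose error term shrinks with the empirical
CVaR. As printed, their theorem is false: it fails with probability one on a
problem with two hypotheses. It becomes true when the posterior average is taken
outside the empirical CVaR, as it already is for the population CVaR, and we give
a self-contained proof of this corrected theorem in about a page. The proof needs
no extra assumption, improves the constants, removes one error term, and covers
all CVaR levels at once. It uses a binomial tail bound, a change of measure, and
the triangle inequality. We also show that the other natural correction is false,
and we recover the printed inequality under the condition that its original proof
tacitly uses.
\end{abstract}

\section{Introduction}
A predictor with a small average loss can still do badly on a minority of its
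inputs. When those inputs matter, it is natural to judge the predictor by its
mean loss over the worst $\alpha$-fraction of them. This quantity is the
\emph{Conditional Value at Risk} (CVaR) at level $\alpha$
\citep{rockafellar2000}. A learner only has access to its empirical version, and
so needs a generalization bound relating the two.

The main theorem of \citet{mhammedi2020} is a PAC-Bayesian bound of this kind.
For $n$ samples, an empirical CVaR equal to $c$, and a complexity term $\K$, its
error is of order $\sqrt{c\,\K/(\alpha n)}+\K/(\alpha n)$. Two features make this
rate valuable: the level enters only through the effective sample size
$\alpha n$, and the leading term vanishes with $c$. This paper gives a short
route to both. The statement has to be corrected first, because the printed
inequality admits a counterexample.

\paragraph{Related Works.}
The closest work is that of \citet{mhammedi2020}. Their argument starts from the
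dual representation of CVaR and analyses an auxiliary estimator by Lagrangian
duality. It then combines Bennett's inequality, a Bernstein moment inequality and
a change of measure, takes a union bound over a grid of learning rates, and
inverts the resulting implicit inequality. We know of no other proof, and of no
earlier correction. \citet{atbir2026} restate the theorem in its original form
and study a wider family of risk measures. In the comparable setting of one
example per subgroup, their own bounds scale as $1/(\alpha\sqrt n)$ and do not
carry the factor $c$.

The ingredients of our proof are classical. Controlling a risk measure through
the distribution function of the loss is the approach of \citet{thomas2019} and
\citet{leqi2022}, who use additive deviations in the supremum norm. Integrating
\emph{relative} deviations over thresholds is how \citet{vapnik1998} and
\citet{cortes2013} treat the expectation of an unbounded loss. In the
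PAC-Bayesian setting, \citet{wu2024} split a finitely-valued loss into threshold
indicators and take a union bound over them. The binomial inequality we use is
due to \citet{okamoto1959}, and the passage from a tail bound to a PAC-Bayesian
bound follows \citet{mcallester2003}. What we add is the observation that, on the
square-root scale, these tools combine to handle CVaR with a single triangle
inequality.

\paragraph{Contributions.}
We disprove the printed theorem (Proposition~\ref{prop:false}) and give a
\emph{short proof of its corrected form}, under the original assumptions and with
a smaller error term (Theorem~\ref{thm:main}). Two complements explain the choice
of correction. Moving the posterior average inside the CVaR on both sides also
gives a false statement, whatever the constants (Proposition~\ref{prop:inside}).
The printed inequality does hold when all hypotheses share a worst-case
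reweighting of the data (Proposition~\ref{prop:common}).

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:bound} contains the
counterexample and the corrected theorem, and Section~\ref{sec:proof} contains
the whole proof of that theorem. The two complements are stated in
Section~\ref{sec:averaged}, and Section~\ref{sec:conclusion} closes with an open
question.

\section{Preliminaries}\label{sec:prelim}
We write $a\wedge b\coloneqq\min\{a,b\}$ and $[a]_+\coloneqq\max\{a,0\}$. For
$\alpha\in(0,1]$ and a random variable $Z$ in $[0,1]$ with i.i.d.\ copies
$Z_1,\dots,Z_n$, the CVaR and the empirical CVaR are
\[
\C_\alpha[Z]\coloneqq\inf_{\mu\in\mathbb R}
\Big\{\mu+\frac{\E[Z-\mu]_+}{\alpha}\Big\},
\qquad
\Chat_\alpha[Z]\coloneqq\inf_{\mu\in\mathbb R}
\Big\{\mu+\frac1{\alpha n}\sum_{i=1}^n[Z_i-\mu]_+\Big\}.
\]
Thus $\Chat_\alpha$ is $\C_\alpha$ evaluated under the empirical distribution.
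Both are convex in $Z$, and at $\alpha=1$ they are the mean and the sample mean.

We use the change of measure inequality of \citet{donsker1976}: for probability
measures $\nu,\nu_0$ and a bounded measurable function $f$,
\begin{equation}\label{eq:dv}
\E_\nu[f]\le \KL(\nu\|\nu_0)+\ln \E_{\nu_0}[e^f].
\end{equation}
When the divergence is finite, this is Jensen's inequality: with
$w\coloneqq\mathrm d\nu/\mathrm d\nu_0$, we have
$\E_\nu[\ln(e^f/w)]\le\ln\E_\nu[e^f/w]\le\ln\E_{\nu_0}[e^f]$.

\section{The Corrected PAC-Bayesian Bound}\label{sec:bound}
Throughout, $\ell\colon\cH\times\cX\to[0,1]$ is a jointly measurable loss,
$X,X_1,\dots,X_n$ are i.i.d.\ in $\cX$, and $\rho_0$ is a prior on $\cH$ that does
not depend on the sample. A posterior $\rhohat$ is any distribution on $\cH$. It
may depend on $X_1,\dots,X_n$, and it is held fixed in expectations over $X$. Its
\emph{averaged loss} is $\ell(\rhohat,x)\coloneqq\E_{h\sim\rhohat}[\ell(h,x)]$.

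For $\alpha\in(0,1)$, $\delta\in(0,1/2)$ and $n\ge2$, set
\begin{gather*}
N\coloneqq\Big\lceil\log_2\frac n\alpha\Big\rceil,\qquad
\K\coloneqq\KL(\rhohat\|\rho_0)+\ln\frac N\delta,\qquad
\varepsilon_n\coloneqq\sqrt{\frac{\ln(N/\delta)}{2\alpha n}}
+\frac{\ln(N/\delta)}{3\alpha n},\\
\B(c)\coloneqq c+\sqrt{\frac{27\,c\,\K}{5\alpha n}}+2\varepsilon_n c
+\frac{27\,\K}{5\alpha n}.
\end{gather*}
Theorem~1 of \citet{mhammedi2020} asserts that, with probability at least
$1-2\delta$,
\begin{equation}\label{eq:printed}
\E_{h\sim\rhohat}\big[\C_\alpha[\ell(h,X)]\big]
\le\B\big(\Chat_\alpha[\ell(\rhohat,X)]\big).
\end{equation}
The average over $h$ is outside the CVaR on the left and inside it on the right.
The two orders differ by a Jensen gap, which need not shrink as $n$ grows.

\begin{proposition}\label{prop:false}
There is a problem with two hypotheses on which, for every $\alpha\in(0,1)$ and
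$\delta\in(0,1/2)$, inequality \eqref{eq:printed} fails for every sample once $n$
is large enough.
\end{proposition}
\begin{proof}
Take $\cH=\cX=\{0,1\}$ and $\ell(h,x)=\mathbf 1\{h\ne x\}$, and let $X$ and
$\rhohat=\rho_0$ be uniform. Each $\ell(h,X)$ is a fair Bernoulli variable, so the
left side of \eqref{eq:printed} is $1\wedge\frac1{2\alpha}>\frac12$. Since
$\ell(\rhohat,x)=\frac12$ for both values of $x$, the right side is
$\B(\frac12)$. As $\KL(\rhohat\|\rho_0)=0$, this tends to $\frac12$.
\end{proof}
For instance, when $\alpha=1/2$, $\delta=0.05$ and $n=1000$, the left side is $1$
and the right side is below $0.81$.

The gap in the original argument is in the proof of its Theorem~7 (Appendix~A.5
of the arXiv version). There, $\C_\alpha[\ell(h,X)]$ is written as
$\E[q_\star\,\ell(h,X)]$ for a maximizing density $q_\star$, and this density is
then taken out of the average over $h\sim\rhohat$. But $q_\star$ depends on $h$.
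In the example above, with $\alpha=1/2$, it equals $2\cdot\mathbf 1\{h\neq X\}$.

The correction is to average over $h$ outside the CVaR on both sides. Write
\[
R_\alpha(\rhohat)\coloneqq\E_{h\sim\rhohat}\big[\C_\alpha[\ell(h,X)]\big],
\qquad
\widehat R_\alpha(\rhohat)\coloneqq
\E_{h\sim\rhohat}\big[\Chat_\alpha[\ell(h,X)]\big].
\]

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/2)$ and $n\ge1$. With probability at least $1-2\delta$,
simultaneously for all posteriors $\rhohat$ and all $\alpha\in(0,1]$,
\begin{equation}\label{eq:main}
\sqrt{R_\alpha(\rhohat)}\le\sqrt{\widehat R_\alpha(\rhohat)}
+\sqrt{\frac{4\big(\KL(\rhohat\|\rho_0)+\ln(2/\delta)\big)}{3\alpha n}}.
\end{equation}
On the same event, if $n\ge2$ and $\alpha<1$, then
\begin{equation}\label{eq:corrected}
R_\alpha(\rhohat)\ \le\ \widehat R_\alpha(\rhohat)
+\sqrt{\frac{16\,\widehat R_\alpha(\rhohat)\,\K}{3\alpha n}}
+\frac{4\,\K}{3\alpha n}\ \le\ \B\big(\widehat R_\alpha(\rhohat)\big).
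\end{equation}
\end{theorem}
All bounds are read as $+\infty$ when $\KL(\rhohat\|\rho_0)=+\infty$.

\paragraph{Discussion of the bound.}
Inequality \eqref{eq:corrected} has the same assumptions, confidence level and
left side as \eqref{eq:printed}. It is weaker in exactly one respect:
$\Chat_\alpha[\ell(\rhohat,X)]$ is replaced by $\widehat R_\alpha(\rhohat)$, which
is at least as large. When the two coincide, as they do for point-mass
posteriors, we obtain \eqref{eq:printed} itself. In the other respects the
theorem is stronger. The two constants $27/5$ become $16/3$ and $4/3$, the term
in $\varepsilon_n$ disappears, $N$ can be replaced by $2$, and $\alpha$ may be
chosen after seeing the data. By convexity, the theorem also bounds
$\C_\alpha[\ell(\rhohat,X)]$.

\paragraph{A reduction to binary losses.}
We regard a hypothesis $h$ together with a threshold $t\in[0,1]$ as a new
hypothesis with loss $\mathbf 1\{\ell(h,x)>t\}$. If $t$ is uniform under both the
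prior and the posterior, the KL divergence is unchanged. The quantity
$\alpha R_\alpha(\rhohat)$ turns out to be the posterior mean of the error
probabilities of these new hypotheses, each capped at $\alpha$. We compare true
and empirical error probabilities through their square roots, and capping can
only bring two square roots closer together.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Subsections~\ref{sec:integral} and~\ref{sec:binomial} prove two known facts from
scratch, and Subsection~\ref{sec:combine} combines them.

\subsection{An Integral Formula for CVaR}\label{sec:integral}
\begin{lemma}\label{lem:integral}
For any random variable $Z$ in $[0,1]$ and any $\alpha\in(0,1]$,
\[
\alpha\,\C_\alpha[Z]=\int_0^1\big(\alpha\wedge P[Z>t]\big)\dd t .
\]
\end{lemma}
\begin{proof}
The left side is the infimum of $F(\mu)\coloneqq\alpha\mu+\E[Z-\mu]_+$. This
function has slope $\alpha-1\le0$ on $(-\infty,0]$ and slope $\alpha>0$ on
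$[1,\infty)$, so we may restrict to $\mu\in[0,1]$. There,
\[
F(\mu)=\int_0^\mu\alpha\dd t+\int_\mu^1P[Z>t]\dd t
\ \ge\ \int_0^1\big(\alpha\wedge P[Z>t]\big)\dd t .
\]
Since $P[Z>t]$ is non-increasing in $t$, equality holds at
$\mu=\inf\{t\in[0,1]:P[Z>t]\le\alpha\}$.
\end{proof}

\subsection{A Binomial Inequality}\label{sec:binomial}
The tail bound in the next lemma is that of \citet{okamoto1959}.
\begin{lemma}\label{lem:binomial}
Let $n\phat\sim\operatorname{Binomial}(n,p)$ and
$D\coloneqq[\sqrt p-\sqrt{\phat}\,]_+$. Then $P[D>s]\le e^{-ns^2}$ for all $s>0$,
and $\E[e^{3nD^2/4}]\le4$.
\end{lemma}
\begin{proof}
The event $\{D>s\}$ is empty if $s\ge\sqrt p$. Otherwise put $b\coloneqq\sqrt p$
and $a\coloneqq b-s\in(0,b)$. Apply Markov's inequality to $(a/b)^{n\phat}$, whose
mean is $(1-b^2+ab)^n$, and then use $x\le e^{x-1}$ twice:
\[
P[D>s]=P[\phat<a^2]\le\Big(\frac ba\Big)^{na^2}(1-b^2+ab)^n
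\le e^{n(ab-a^2)}\,e^{n(ab-b^2)}=e^{-ns^2}.
\]
Hence $P[e^{3nD^2/4}>u]\le u^{-4/3}$ for $u>1$, and so
$\E[e^{3nD^2/4}]\le1+\int_1^\infty u^{-4/3}\dd u=4$.
\end{proof}

\subsection{Applying the Triangle Inequality}\label{sec:combine}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda$ be the uniform distribution on $[0,1]$. On $\cH\times[0,1]$, define
\[
p(h,t)\coloneqq P[\ell(h,X)>t],\qquad
\phat(h,t)\coloneqq\frac1n\sum_{i=1}^n\mathbf 1\{\ell(h,X_i)>t\},\qquad
D\coloneqq\big[\sqrt p-\sqrt{\phat}\,\big]_+ .
\]
Lemma~\ref{lem:binomial} applies at each $(h,t)$. By Tonelli's theorem and
Markov's inequality, the event
\[
\E_{\rho_0\otimes\lambda}\big[e^{3nD^2/4}\big]\le 2/\delta
\]
has probability at least $1-2\delta$. It involves neither $\rhohat$ nor $\alpha$.
Fix a sample in this event, take any $\rhohat$ and $\alpha$, and let $\|\cdot\|$ be
the norm of $L^2(\rhohat\otimes\lambda)$. Since
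$\KL(\rhohat\otimes\lambda\,\|\,\rho_0\otimes\lambda)=\KL(\rhohat\|\rho_0)$,
inequality \eqref{eq:dv} gives
\begin{equation}\label{eq:D}
\tfrac34\,n\,\|D\|^2\le\KL(\rhohat\|\rho_0)+\ln(2/\delta).
\end{equation}
Next, at every $(h,t)$,
\begin{equation}\label{eq:cap}
\sqrt{\alpha\wedge p}\le\sqrt{\alpha\wedge\phat}+D,
\end{equation}
because the right side is at least $\sqrt\alpha$ if $\phat\ge\alpha$, and at least
$\sqrt p$ otherwise. We take norms in \eqref{eq:cap} and use
Lemma~\ref{lem:integral} for both the true and the empirical distribution of
$\ell(h,X)$:
\[
\sqrt{\alpha R_\alpha(\rhohat)}=\big\|\sqrt{\alpha\wedge p}\,\big\|
\le\big\|\sqrt{\alpha\wedge\phat}\,\big\|+\|D\|
=\sqrt{\alpha\widehat R_\alpha(\rhohat)}+\|D\| .
\]
Together with \eqref{eq:D}, this is \eqref{eq:main}. If $n\ge2$ and $\alpha<1$,
then $N\ge2$, and squaring \eqref{eq:main} gives the first inequality in
\eqref{eq:corrected}. The second holds because $4/3<16/3<27/5$.
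\end{proof}

\section{Bounds for the Averaged Loss}\label{sec:averaged}
This section, which Theorem~\ref{thm:main} does not rely on, asks what can be
said if one keeps $\Chat_\alpha[\ell(\rhohat,X)]$ on the right side. The proofs
are in Appendix~\ref{app:proofs}.

One could try to correct \eqref{eq:printed} by lowering its left side to
$\C_\alpha[\ell(\rhohat,X)]$. This escapes Proposition~\ref{prop:false}, but the
resulting statement is still false.

\begin{proposition}\label{prop:inside}
Fix $\delta\in(0,1/2)$ and an integer $r\ge1$, and let $\alpha\coloneqq e^{-r}/2$.
For each $m\ge2$, there are a problem with $n=rm$ samples, a prior and a posterior
such that, with probability tending to one as $m\to\infty$,
\[
\C_\alpha[\ell(\rhohat,X)]=1,\qquad
\Chat_\alpha[\ell(\rhohat,X)]=\frac12,\qquad
\frac{\K}{\alpha n}\le\frac1r .
\]
\end{proposition}
On this event $\B(\frac12)=\frac12+O(r^{-1/2})$, which is less than $1$ for large
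$r$. This remains so if the numbers in $\B$ are replaced by any other absolute
constants.

There are four ways to place the posterior average inside or outside the CVaR on
the two sides of \eqref{eq:printed}. The two with the average inside on the right
are false, by Propositions~\ref{prop:false} and~\ref{prop:inside}. The other two
are true, and \eqref{eq:corrected} is the stronger of them.

The right side of \eqref{eq:printed} does control any \emph{single} reweighting
of the data that is fixed in advance.

\begin{proposition}\label{prop:common}
Let $\alpha\in(0,1)$, $\delta\in(0,1/2)$ and $n\ge2$. Fix a measurable
$q\colon\cX\to[0,1/\alpha]$ with $\E[q(X)]=1$. With probability at least
$1-2\delta$, for all posteriors $\rhohat$,
\begin{equation}\label{eq:common}
\E\big[q(X)\,\ell(\rhohat,X)\big]\le\B\big(\Chat_\alpha[\ell(\rhohat,X)]\big).
\end{equation}
In particular, if $\C_\alpha[\ell(h,X)]=\E[q(X)\,\ell(h,X)]$ for every $h\in\cH$,
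then \eqref{eq:printed} holds as printed.
\end{proposition}
The last condition says that the maximizing density can be chosen independently
of $h$, which is what the original proof uses.

\section{Conclusion and Future Work}\label{sec:conclusion}
The bound of \citet{mhammedi2020} is valid once the posterior average is placed
outside the empirical CVaR. In that form it follows from a binomial tail bound, a
change of measure and the triangle inequality. The same proof covers other risk
measures (Appendix~\ref{app:beyond}).

For the averaged loss, Proposition~\ref{prop:inside} shows that a bound of the
same shape comparing $\C_\alpha[\ell(\rhohat,X)]$ with
$\Chat_\alpha[\ell(\rhohat,X)]$ must inflate $\K$ by a factor of order at least
$\ln(1/\alpha)$. We do not know whether that factor suffices.

\begin{thebibliography}{99}
\bibitem[Atbir et~al.(2026)]{atbir2026}
H.~Atbir, F.~Cherfaoui, G.~Metzler, E.~Morvant, and P.~Viallard.
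PAC-Bayesian bounds on constrained $f$-entropic risk measures.
In \emph{AISTATS}, 2026. arXiv:2510.11169.

\bibitem[Cortes et~al.(2013)]{cortes2013}
C.~Cortes, S.~Greenberg, and M.~Mohri.
Relative deviation learning bounds and generalization with unbounded loss
functions. arXiv:1310.5796, 2013.

\bibitem[Donsker and Varadhan(1976)]{donsker1976}
M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large time, III.
\emph{Communications on Pure and Applied Mathematics}, 29:389--461, 1976.

\bibitem[Leqi et~al.(2022)]{leqi2022}
L.~Leqi, A.~Huang, Z.~C. Lipton, and K.~Azizzadenesheli.
Supervised learning with general risk functionals.
In \emph{ICML}, 2022. arXiv:2206.13648.

\bibitem[Maurer and Pontil(2009)]{maurer2009}
A.~Maurer and M.~Pontil.
Empirical Bernstein bounds and sample variance penalization.
In \emph{COLT}, 2009.

\bibitem[McAllester(2003)]{mcallester2003}
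D.~A. McAllester.
PAC-Bayesian stochastic model selection.
\emph{Machine Learning}, 51:5--21, 2003.

\bibitem[Mhammedi et~al.(2020)]{mhammedi2020}
Z.~Mhammedi, B.~Guedj, and R.~C. Williamson.
PAC-Bayesian bound for the conditional value at risk.
In \emph{NeurIPS}, 2020. arXiv:2006.14763.

\bibitem[Okamoto(1959)]{okamoto1959}
M.~Okamoto.
Some inequalities relating to the partial sum of binomial probabilities.
\emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\bibitem[Rockafellar and Uryasev(2000)]{rockafellar2000}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem[Thomas and Learned-Miller(2019)]{thomas2019}
P.~Thomas and E.~Learned-Miller.
Concentration inequalities for conditional value at risk.
In \emph{ICML}, 2019.

\bibitem[Vapnik(1998)]{vapnik1998}
V.~N. Vapnik.
\emph{Statistical Learning Theory}. Wiley, 1998.

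\bibitem[Wang(1996)]{wang1996}
S.~Wang.
Premium calculation by transforming the layer premium density.
\emph{ASTIN Bulletin}, 26:71--92, 1996.

\bibitem[Wu et~al.(2024)]{wu2024}
Y.-S. Wu, Y.~Zhang, B.-E. Ch\'erief-Abdellatif, and Y.~Seldin.
Recursive PAC-Bayes: A frequentist approach to sequential prior updates with no
information loss. In \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:averaged}}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:inside}}
\begin{proof}
Let $X$ be uniform on $\cX=\{1,\dots,m\}$, let $\rho_0$ be uniform on
$\cH=\{0,1\}^m$, and let $\ell(h,x)=h_x$. Let $U$ be the number of points of $\cX$
that do not appear in the sample. Then
\[
\E[U]/m=(1-1/m)^{rm}\longrightarrow e^{-r}=2\alpha .
\]
The $m$ indicators that sum to $U$ have non-positive covariances, since
$(1-2/m)^n\le(1-1/m)^{2n}$, and so $\Var[U]\le m$. By Chebyshev's inequality,
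$U\ge\lceil\alpha m\rceil$ with probability tending to one.

Off this event, set $\rhohat=\rho_0$. On it, let $S$ consist of the
$\lceil\alpha m\rceil$ smallest unseen points, and let $\rhohat$ be $\rho_0$
conditioned on $h_x=1$ for all $x\in S$. The averaged loss equals $1$ on $S$ and
$\frac12$ elsewhere. The set $S$ has probability at least $\alpha$ and contains no
sample point, so Lemma~\ref{lem:integral} gives $\C_\alpha[\ell(\rhohat,X)]=1$ and
$\Chat_\alpha[\ell(\rhohat,X)]=\frac12$. Finally,
\[
\frac{\K}{\alpha n}=\frac{\lceil\alpha m\rceil\ln2+\ln(N/\delta)}{\alpha rm}
\longrightarrow\frac{\ln2}{r}<\frac1r .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:common}}
The idea of reweighting the loss by $q$ and controlling the sample mean of $q$ is
taken from \citet{mhammedi2020}. We use Bennett's inequality in the following
form \citep[Theorem~3, applied to $1-V$]{maurer2009}: if $V,V_1,\dots,V_n$ are
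i.i.d.\ in $[0,1]$ and $\beta\in(0,1)$, then with probability at least $1-\beta$,
\begin{equation}\label{eq:bennett}
\frac1n\sum_{i=1}^nV_i\le\E[V]+\sqrt{\frac{2\Var[V]\ln(1/\beta)}n}
+\frac{\ln(1/\beta)}{3n}.
\end{equation}

\begin{proof}
Write $k\coloneqq\K/(\alpha n)$, $c\coloneqq\Chat_\alpha[\ell(\rhohat,X)]\in[0,1]$,
$q_i\coloneqq q(X_i)$ and $z_i\coloneqq\ell(\rhohat,X_i)$. The left side of
\eqref{eq:common} is at most $1$, so only posteriors with $k<5/27$ need be
considered. If $N=2$ there are none, since then $\alpha n<4$ and
$k>(\ln4)/4>5/27$. So assume $N\ge3$.

Apply \eqref{eq:main} at level $1$ to the $[0,1]$-valued loss
$\alpha\,q(x)\,\ell(h,x)$, with $2\delta/N$ in place of $\delta$, and divide by
$\sqrt\alpha$. With probability at least $1-4\delta/N$, for all $\rhohat$,
\begin{equation}\label{eq:weighted}
\sqrt{\E[q(X)\,\ell(\rhohat,X)]}
\le\sqrt{\frac1n\sum_{i=1}^nq_iz_i}+\sqrt{\frac{4k}3}.
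\end{equation}
Next apply \eqref{eq:bennett} with $\beta=\delta/N$ to $V=\alpha\,q(X)$, which has
mean $\alpha$ and variance at most $\alpha$. With probability at least
$1-\delta/N$, this gives $\frac1n\sum_iq_i\le1+2\varepsilon_n$. Both events hold
with probability at least $1-5\delta/N\ge1-2\delta$, and we work on their
intersection.

For $\mu\in[0,1]$, we have $q_iz_i\le q_i\mu+[z_i-\mu]_+/\alpha$, and hence
\[
\frac1n\sum_{i=1}^nq_iz_i
\le(1+2\varepsilon_n)\Big(\mu+\frac1{\alpha n}\sum_{i=1}^n[z_i-\mu]_+\Big).
\]
By the proof of Lemma~\ref{lem:integral}, the minimum of the right side over
$\mu\in[0,1]$ is $(1+2\varepsilon_n)c$. Inserting this in \eqref{eq:weighted},
squaring, and using $\sqrt{1+2\varepsilon_n}\le1+\varepsilon_n$, we get
\[
\E[q(X)\,\ell(\rhohat,X)]\le(1+2\varepsilon_n)c+\sqrt{\frac{16ck}3}
+\varepsilon_n\sqrt{\frac{16ck}3}+\frac{4k}3 .
\]
Since $k<5/27$, we have $\varepsilon_n\le\sqrt{k/2}+k/3\le\sqrt k$. As $c\le1$,
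the last two terms sum to at most $(4/\sqrt3+4/3)k\le27k/5$. With $16/3<27/5$,
this proves \eqref{eq:common}. Under the final condition of the proposition, the
left sides of \eqref{eq:common} and \eqref{eq:printed} are equal by Tonelli's
theorem.
\end{proof}

\section{Other Risk Measures}\label{app:beyond}
Let $g\colon[0,1]\to[0,1]$ be concave and non-decreasing, with $g(1)=1$ and
$g(u)\le u/\alpha$ for all $u$. The associated \emph{distortion risk measure}
\citep{wang1996} of a variable $Z$ in $[0,1]$ is $\int_0^1g(P[Z>t])\dd t$. By
Lemma~\ref{lem:integral}, CVaR is the case $g(u)=1\wedge(u/\alpha)$.

If $\phat<p$, then concavity and $g(0)=0$ give $g(\phat)\ge(\phat/p)\,g(p)$, so
\[
\sqrt{g(p)}-\sqrt{g(\phat)}
\le\sqrt{\frac{g(p)}{p}}\,\Big(\sqrt p-\sqrt{\phat}\Big)\le\frac D{\sqrt\alpha}.
\]
If $\phat\ge p$, the left side is non-positive. In both cases
$\sqrt{\alpha g(p)}\le\sqrt{\alpha g(\phat)}+D$, and this can replace
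\eqref{eq:cap} in Subsection~\ref{sec:combine}. Therefore \eqref{eq:main} holds,
on one and the same event, for every such risk measure and its empirical version.

\end{document}
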